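# The second-moment analysis of an associative memory model storing finite limit cycles: periodic attractors and their storage capacity for long cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hebbian network of $N$ Ising spins that stores $\alpha N$ random binary patterns as cycles of $l$ steps, with deterministic synchronous updating. The existing theory of its stationary state assumes that there are attractors of period $l$. We locate the load at which such attractors disappear, when $l$ is large, depending on $\alpha$, and fixed as $N\to\infty$. The threshold is $\alpha_*=0.269\ldots$.

For $\alpha<\alpha_*$, a given stored cycle is surrounded with high probability by exponentially many attractors. Each has a basin of radius proportional to $N$, holds the trajectory for all time, and has period $l$ up to a vanishing fraction of spins. The exponent of our lower bound is asymptotic to $\alpha U^l$, where $U$ is the susceptibility. For $\alpha>\alpha_*$, every orbit of period $l$, even an approximate one, has overlap at most $e^{-cl}$ with every pattern. We do not claim that the stored patterns themselves lie in the basins that we construct.

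## I. INTRODUCTION

An associative memory is meant to turn its patterns into attractors. In the Hopfield model [1], whose replica-symmetric capacity is $0.138$ [2], attractors can be located with an energy function. Newman and Talagrand proved in this way that they exist at small extensive load [3,4]. Stojnic has studied the corresponding energy criteria by random duality [5].

No energy function is available for sequences. Düring, Coolen and Sherrington found the capacity $0.269$ for one infinitely long sequence by a path-integral method [6], and Kawamura and Okada derived its transient dynamics [7]. These theories let $N\to\infty$ at a fixed time, so they do not determine the attractors of a network.

Mimura, Kawamura and Okada considered extensively many cycles of a finite length $l$ [8]. They assumed that the spins repeat themselves with period $l$ in the stationary state. With a Maxwell construction they then obtained a capacity that rises from $0.138$ to $0.269$ as $l$ grows. Aguilera and De Martino have extended the path-integral method to more general stored trajectories [9].

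For $l\ge3$ it is not evident that the periodic states assumed in [8] exist. The sign function amplifies small differences, and the solution of [6] has a persistent correlation smaller than one. The closest work on their existence consists of annealed counts: those of Gardner for the Hopfield model [10], and those of Gutfreund et al. and Hwang et al. for random asymmetric couplings [11,12]. An annealed count gives only an upper bound.

In this paper we prove that, for long cycles, attractors of period $l$ exist below the load $0.269$, up to a vanishing fraction of spins, and that no retrieval orbit of that period exists above it. They owe their existence to an exponentially weak effect. A perturbation returns after one period multiplied by $U^l$, and closing the orbit produces a Jacobian $(1-U^l)^{-\alpha N}$. We control the second moment accurately enough to show that this small entropy is realized.

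Several tools are borrowed. Conditioning a second moment on an iteratively constructed background is due to Bolthausen [13] and to Ding and Sun [14]. Combining a second moment with concentration goes back to Frieze [15]. We pass between Gaussian and binary patterns by Lindeberg's method, as in [16].

## II. DEFINITIONS

The patterns $\xi^{\nu,\mu}\in\{-1,1\}^N$, with $1\le\nu\le p/l$ and $\mu\in\mathbb Z_l$, are independent and uniform, and $p/N\to\alpha>0$. The couplings and the dynamics are
$$
J=\frac1N\sum_{\nu,\mu}\xi^{\nu,\mu+1}(\xi^{\nu,\mu})^T,\qquad F(x)=\operatorname{sgn}(Jx),
$$
with any rule for ties. We write $d(x,y)$ for the Hamming distance divided by $N$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $l$.

A sequence of states $\sigma=(\sigma^a)_{a\in\mathbb Z_l}$ is a *$\delta$-cycle* if $d(F\sigma^a,\sigma^{a+1})\le\delta$ for every $a$. It is *$(\theta,\delta)$-attracting* if, for every $a$ and every state $x$ with $d(x,\sigma^a)\le\theta$,
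$$
d(F^tx,\sigma^{a+t})\le2^{-t}d(x,\sigma^a)+\delta\qquad\text{for all }t\ge0. \tag{1}
$$
An attracting sequence is in particular a $\delta$-cycle.

Put
$$
M(x)=\operatorname{erf}(x/\sqrt2),\qquad I=M',\qquad A(x)=\frac{M(x)^2}{x^2}-I(x)^2,\qquad \alpha_*=\max_{x>0}A(x)=0.269\ldots
$$
The function $A$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $1-w(w-1)/x^2$, where $w=M/(xI)=\int_0^1e^{x^2(1-y^2)/2}dy$, and this expression is strictly decreasing. For $\alpha<\alpha_*$, the larger root $x_*$ of $A(x)=\alpha$ therefore has $A'(x_*)<0$. We set
$$
m_*=M(x_*),\qquad\rho=m_*/x_*,\qquad U=I(x_*)/\rho .
$$
Then $\rho^2(1-U^2)=\alpha$, so $0<U<1$. These are the zero-temperature overlap, noise amplitude and susceptibility of [6].

Constants in $O(\cdot)$ depend only on $\alpha$, and those in $O_l(\cdot)$ may also depend on $l$.

**Theorem 1.** *Let $0<\alpha<\alpha_*$ and $l\ge l_0(\alpha)$. There are $\theta>0$ and*
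$$
m_l=m_*+O(U^l),\qquad\Sigma_l=\alpha U^l\,[1+O(lU^l)]
$$
*with the following property. For every $\delta>0$, w.h.p. there are at least $e^{(\Sigma_l-\delta)N}$ sequences that are $(\theta,\delta)$-attracting and satisfy*
$$
\left|N^{-1}\xi^{1,\mu}\cdot\sigma^a-m_l\mathbf 1_{\mu=a}\right|\le\delta\qquad\text{for all }\mu,a .
$$
*Any two of them are at distance greater than $\theta$ at every step $a$.*

By symmetry, the conclusion holds w.h.p. for all but $o(N)$ of the stored cycles.

**Theorem 2.** *Let $\alpha>\alpha_*$ and $l\ge l_0(\alpha)$. There are $c=c(\alpha)>0$ and $\delta=\delta(\alpha,l)>0$ such that w.h.p. every $\delta$-cycle satisfies*
$$
\max_{\nu,\mu,a}\left|N^{-1}\xi^{\nu,\mu}\cdot\sigma^a\right|\le e^{-cl}.
$$

For a matrix, $|\cdot|$, $\|\cdot\|$ and $|\cdot|_\infty$ denote the Frobenius norm, the operator norm and the largest absolute entry. The symbol $\varepsilon_l$ denotes a bound $e^{-cl}$, where $c=c(\alpha)>0$ may change from line to line. Since $l$ is large, it absorbs polynomial factors in $l$.

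## III. MOMENT ANALYSIS

We declare a bounded number of stored cycles to be condensed, and collect their patterns as the columns of $\Xi$. The other patterns, divided by $\sqrt N$, form the rows of an $n\times N$ matrix $W$.

Let $S$ be the permutation matrix that advances each stored cycle by one step. Define a column shift by $(Y\Pi)^a=Y^{a-1}$, and put $\mathcal SY=SY\Pi$. Regarding $\sigma$ as an $N\times l$ matrix, we can write the fields $h^a=J\sigma^{a-1}$ as
$$
h=\Xi\,\mathcal S\mathbf m+W^T\mathcal S(W\sigma),\qquad\mathbf m=\Xi^T\sigma/N. \tag{2}
$$
In this section and the next, $W$ has independent $N(0,1/N)$ entries. In this section $\alpha$ stands for the exact ratio $n/N$.

Let $k=l$ or $k=2l$. In the second case $\Pi$ acts separately on two groups of $l$ columns. Take $X,H\in\mathbb R^{N\times k}$ with $|X|_\infty\le2$, take $Y\in\mathbb R^{n\times k}$, and put $V=\mathcal SY$. We count approximate solutions of $WX=Y$ and $W^TV=H$ with the weight
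$$
w=\varphi_\tau(Y-WX)\,\varphi_\tau(H-W^TV)\,
\mathbf 1\Big\{\|W\|\le L,\ \|Y-WX\|\le L\tau\sqrt N,\ \|H-W^TV\|\le L\tau\sqrt N\Big\}. \tag{3}
$$
Here $\varphi_\tau$ is the density of independent $N(0,\tau^2)$ entries, and $L$ is a large constant depending only on $\alpha$. The order parameters are
$$
C=\frac{X^TX}N,\quad Q=\frac{H^TH}N,\quad D=\frac{H^TX}N,\quad
P=\frac{Y^TY}N,\quad R=\frac{V^TV}N=\Pi^TP\Pi,\quad B=\frac{V^TY}N .
$$
We also put $C_\tau=C+\tau^2$, $R_\tau=R+\tau^2$ and $G=R_\tau^{-1}D$.

Without the indicator, $\mathbb Ew$ is the density at $(Y,H)$ of $(WX+\tau\zeta,\;W^TV+\tau\zeta')$, where $\zeta,\zeta'$ are standard Gaussian. The second component has independent $N(0,R_\tau)$ rows. Given that it equals $H$, the first has mean $VG$ and covariance
$$
1\otimes C_\tau-(VR_\tau^{-1}V^T/N)\otimes C .
$$
This lies between $\tau^2$ and $1\otimes C_\tau$, and differs from the latter by rank at most $k^2$. Hence $\mathbb Ew\le c(\tau,l)e^{-N\mathcal E}$, where
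$$
2\mathcal E=\log\det(2\pi R_\tau)+\operatorname{tr}R_\tau^{-1}Q+\alpha\log\det(2\pi C_\tau)+\operatorname{tr}C_\tau^{-1}(P-G^TB-B^TG+G^TRG). \tag{4}
$$

We shall integrate $\mathbb Ew$ over the product of a set of pairs $(X,H)$ and a set of matrices $Y$. The matrix $X$ will range over a finite set, with counting measure.

On the support of $w$, the order parameters are bounded and $P\preceq2L^2C_\tau$. Cut their range into boxes of side $\eta$. This divides the integral into boundedly many *cells* $\mathcal A\times\mathcal B$. We keep those that have positive measure and meet the support. From now on the order parameters denote their averages under the uniform distribution on a cell.

Let $o(1)$ refer to the successive limits $N\to\infty$, $\eta\to0$, $\tau\to0$. Then $P\preceq3L^2C_\tau$, and a cell contributes at most $e^{N(\Phi+o(1))}$, where
$$
\Phi=N^{-1}\log(|\mathcal A||\mathcal B|)-\mathcal E .
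$$

To estimate $\Phi$, define
$$
E=P-B^TR^{-1}B,\qquad\Lambda=\big|R^{1/2}(G-R^{-1}B)C_\tau^{-1/2}\big|^2 .
$$
The matrices $P,R,E$ are positive definite because $\mathcal B$ has positive volume. The last trace in (4) equals $\operatorname{tr}C_\tau^{-1}E+\Lambda$. Let $\omega_j$ be the eigenvalues of $C_\tau^{-1}E/\alpha$, and let $1-t_j^2$, with $0\le t_j<1$, be those of $P^{-1}E$. Both lists of eigenvalues are taken in increasing order.

Finally, let $K$ be the site average of the relative entropy of the law of the row $H_i$ with respect to $N(0,R_\tau)$. Let $K_0$ be the site average of the conditional entropy of $X_i$ given $H_i$.

**Lemma 1.** *For large $l$,*
$$
\Phi\le K_0-K-\frac\Lambda2-\frac\alpha2\sum_j(\omega_j-1-\log\omega_j)-\frac\alpha l\sum_j\log(1-t_j^l), \tag{5}
$$
$$
\Phi\le K_0+\varepsilon_l-K-\frac\Lambda2-\frac\alpha4\sum_j(\omega_j-1-\log\omega_j). \tag{6}
$$

*Proof.* Subadditivity of entropy gives
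$$
N^{-1}\log|\mathcal A|\le K_0-K+\tfrac12\log\det(2\pi R_\tau)+\tfrac12\operatorname{tr}R_\tau^{-1}Q .
$$
Put $T=\Pi R^{-1}B$. The map $Y\mapsto Y-SYT$ has determinant $\det(1-T^l)^{n/l}$, and the rows of its image have average second moment $E/\alpha$. The Gaussian maximizes entropy, so
$$
N^{-1}\log|\mathcal B|\le\frac\alpha2\log\det(2\pi eE/\alpha)-\frac\alpha l\log|\det(1-T^l)| .
$$
Since $T^TPT=P-E$, the singular values of $P^{1/2}TP^{-1/2}$ are the $t_j$. Weyl's inequality gives $|\operatorname{tr}T^r|\le\sum_jt_j^r$ for all $r\ge1$. Expanding the logarithm of the determinant proves (5).

The bound on $P$ implies $1-t_j^2\ge\alpha\omega_j/(3L^2)$. If $\omega_j\ge1/2$, then $t_j^l\le\varepsilon_l$. If $\omega_j<1/2$, then
$$
-\log(1-t_j^l)\le\log\frac{3L^2}{\alpha\omega_j}=O(\omega_j-1-\log\omega_j).
$$
The factor $1/l$ in (5) now gives (6). ∎

Call a cell *regular* if $\Phi\ge-e^{-l}$ and $K_0\le e^{-l}$. By (6), such a cell has $K,\Lambda,|\omega_j-1|\le\varepsilon_l$.

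Put $z_i=R_\tau^{-1/2}H_i$. We use the entropy inequality
$$
\mathbb E_\mu f\le\operatorname{KL}(\mu\|\pi)+\log\mathbb E_\pi e^f. \tag{7}
$$
Applied to small multiples of any functions with $|f_i(z)|\le1+|z|^2$, it shows that in a regular cell
$$
\frac1N\sum_i\mathbb Ef_i(z_i)=\frac1N\sum_i\mathbb Ef_i(z)+O(\varepsilon_l),\qquad z\sim N(0,1_k). \tag{8}
$$

Suppose further that the variances $\rho_c^2=(R_\tau)_{cc}$ are bounded below. Suppose also that $X_i^c$ equals $\operatorname{sgn}(b_i^c+H_i^c)$ minus a site-dependent constant, up to a mean square error $\varepsilon_l$, for some fixed numbers $b_i^c$. Gaussian integration by parts in (8) gives the first relation below. Together with $\Lambda\le\varepsilon_l$ and $E=\alpha C+O(\varepsilon_l)$, it gives the other two:
$$
R_\tau^{-1/2}D=R_\tau^{1/2}\mathsf U+O(\varepsilon_l),\qquad
R^{-1/2}B=R^{1/2}\mathsf U+O(\varepsilon_l),\qquad
P=\alpha C+\mathsf UR\mathsf U+O(\varepsilon_l). \tag{9}
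$$
Here $\mathsf U$ is diagonal, with $\mathsf U_{cc}=N^{-1}\sum_iI(b_i^c/\rho_c)/\rho_c$.

## IV. THE STATIONARY STATE

Let $\alpha<\alpha_*$, and let only the first stored cycle be condensed. We look for periodic states in the form of a static background plus a fluctuation.

### A. The background

Let $q(r)=\mathbb E\operatorname{sgn}(x_*+z)\operatorname{sgn}(x_*+z')$, where $z,z'$ are standard Gaussians with correlation $r$. This function is strictly convex on $[0,1]$, with $q(0)>0$, $q(1)=1$ and $q'(1-)=\infty$. It has a unique fixed point $q_*\in(0,1)$, and $q'(q_*)<1$. Put
$$
v_*=1-q_*,\qquad s_*^2=\rho^2v_*,\qquad b_*=m_*\xi+\rho\sqrt{q_*}\,z,
$$
where $\xi$ is an independent random sign. Thus $s_*^2(1-U^2)=\alpha v_*$.

Let $c_j(b)$ be the coefficients of $z\mapsto\operatorname{sgn}(b+s_*z)$ in the orthonormal Hermite basis, and define
$$
f_0(r)=v_*^{-1}\sum_{j\ge1}\mathbb E[c_j(b_*)^2]\,r^j,\qquad
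f_1(r)=v_*^{-1}\sum_{j\ge1}[\mathbb Ec_j(b_*)]^2\,r^j .
$$
We have $f_0(1)=1$. The function $c_2$ is odd and nonzero, and $b_*$ is symmetric. Therefore
$$
f_0''(0)>0,\qquad f_0'(0)<1,\qquad f_1(1)<1. \tag{10}
$$

We impose a margin $\kappa=U^{2l}$ on the fields. For a width $\varsigma>0$, let $\pi_y$ be $N(y,\varsigma^2)$ conditioned to lie outside $(-\kappa,\kappa)$. Denote its mean by $b(y)$ and the mean of its sign by $\bar x(y)$. Uniformly in $y$, together with first derivatives,
$$
b(y)=y+O(\kappa),\qquad\bar x(y)=M(y/\varsigma)+O(\kappa).
$$
The following lemma is proved in Appendix A.

**Lemma 2.** *For large $l$ there are $m_l=m_*+O(U^l)$, $\varsigma=s_*+O(U^l)$ and a law $\nu$ on $\mathbb R$ with the following properties. Under $\nu$, the variable $b(y)$ can be coupled to $b_*$ with $L^2$ error $O(U^l)$. For every $\delta>0$, a bounded number of adaptive multiplications by $W$ and $W^T$ produces $y\in\mathbb R^{N\times l}$ and $\bar u\in\mathbb R^{n\times l}$ such that, with $b=b(y)$ and $\bar x=\bar x(y)$, w.h.p.*
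$$
|W\bar x-\bar u|+|m_l\Xi+W^T\mathcal S\bar u-b|\le\delta\sqrt N. \tag{11}
$$
*Moreover $\Xi^T\bar x/N\to m_l1$, the empirical fourth moment of $\bar u$ is bounded, and the empirical law of the rows of $y$ tends to $\nu^{\otimes l}$.*

We condition on a typical outcome of this construction. Gaussian conditioning gives
$$
W=W_0+(1-\mathsf P')\widetilde W(1-\mathsf P). \tag{12}
$$
Here $\mathsf P$ and $\mathsf P'$ project onto the vectors that were multiplied by $W$ and $W^T$. The matrix $W_0$ is known and has bounded rank and norm. The matrix $\widetilde W$ has independent $N(0,1/N)$ entries and is independent of the conditioning.

### B. The fluctuation

Let $\pi_H$ be the law under which the variables $b_i^a+H_i^a$ are independent with laws $\pi_{y_i^a}$. Put
$$
\sigma=\operatorname{sgn}(b+H),\qquad X=\sigma-\bar x .
$$
Every entry of $H$ and $X$ is centered. The matrices $C,Q,D$ converge to $v,\ s^2,\ \chi s^2$ times the identity, where
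$$
(v,s,\chi)=(v_*,s_*,U)+O(U^l).
$$
Each $H_i^a$ has variance $s^2+O(\kappa)$ and entropy $\frac12\log(2\pi es^2)+O(\kappa)$.

The map $\mathcal S$ permutes the entries of $Y$ in $n$ rings of length $l$. Let $\pi_Y$ be the law of
$$
Y=\sqrt{v'}\,(1-\lambda\mathcal S)^{-1}\zeta,
$$
with $\zeta$ standard Gaussian. Neighbors in a ring have correlation $(\lambda+\lambda^{l-1})/(1+\lambda^l)$. Choose $\lambda=\chi+O(U^l)$ to make this equal to $\chi$, and choose $v'$ to give the entries variance $s^2/\alpha$. Then $P,R,B$ converge to $s^2,\ s^2,\ \chi s^2$ times the identity. Also
$$
\frac{v'}v=\omega+O(U^{2l}),\qquad\omega:=\frac{s^2(1-\chi^2)}{\alpha v}=1+O(U^l).
$$

Call $H$ and $Y$ *typical* if the following hold.

- Their order parameters are within $\eta$ of the limits above.
- Their log densities are within $\eta N$ of their means.
- The empirical fourth moment of $Y$ is at most twice its mean.
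- The norms of $W_0X$, $\mathsf PX$, $\mathsf PH$, $\Xi^TX/\sqrt N$, $W_0^TV$, $\mathsf P'Y$ and $\mathsf P'V$ are at most $\eta\sqrt N$.

The typical pairs form a product set whose probability under $\pi_H\otimes\pi_Y$ tends to one. Let $Z$ be the integral of the weight (3), with $\widetilde W$ in place of $W$, over this set.

Let $\mathsf h$ be the limit of $N^{-1}$ times the entropy of $\pi_H\otimes\pi_Y$. A ring has entropy $\frac l2\log(2\pi ev')-\log(1-\lambda^l)$. We define
$$
\begin{aligned}
\Sigma_l&=\mathsf h-\frac l2\left[\log(2\pi es^2)+\alpha\log(2\pi v)+\alpha\omega\right]\\
&=-\alpha\log(1-\lambda^l)+\frac{\alpha l}2\left[1+\log\frac{v'}v-\omega\right]+O(l\kappa)
=\alpha U^l+O(lU^{2l}).
\end{aligned} \tag{13}
$$

**Lemma 3.** *For large $l$, $\ \mathbb EZ\ge e^{N(\Sigma_l-o(1))}$ and $\mathbb EZ^2\le e^{N(2\Sigma_l+o(1))}$.*

### C. The first moment

For typical $H,Y$, set
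$$
W_*=\frac{(Y-\chi V)X^T}{Nv}+\frac{VH^T}{Ns^2}.
$$
Then $W_*X=Y$ and $W_*^TV=H$, up to errors of norm $O_l(\eta)\sqrt N$. Also $\|W_*\|=O(1)$ and $|W_*|^2=l(1+\alpha\omega)+o(1)$. Absorb the two errors into $\tau\zeta_*$ and $\tau\zeta_*'$. Their cost is $|\zeta_*|^2+|\zeta_*'|^2=o(1)N$.

Translate $(\widetilde W,\zeta,\zeta')$ by $(W_*,\zeta_*,\zeta_*')$, and restrict the translated variables to the symmetric convex set obtained by halving $L$ in (3). By symmetry, the linear term in the Gaussian exponent contributes a factor of at least one. Thus $\mathbb Ew$ is at least the product of three factors:

1. the cost $\exp[-N(|W_*|^2/2+o(1))]$ of the translation;
2. the density of $(\widetilde WX+\tau\zeta,\ \widetilde W^TV+\tau\zeta')$ at zero;
3. the probability of the convex set, given that this vector is zero.

The second is at least $\det(2\pi C_\tau)^{-n/2}\det(2\pi R_\tau)^{-N/2}$, by Fischer's determinant inequality. The third is at least $1/2$ by Anderson's inequality, since conditioning reduces the covariance.

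The typical set has volume at least $e^{N(\mathsf h-o(1))}$. The first assertion of Lemma 3 follows from (13).

### D. The second moment

We apply Section III with $k=2l$, with $L$ doubled and with $K_0=0$. Since $\Sigma_l>0$, only regular cells matter. We must show that they satisfy $\Phi\le2\Sigma_l+o(1)$.

Let $r_{aa'}$ be the correlation coefficient, under $R_\tau$, between step $a$ of the first replica and step $a'$ of the second. Put $j=0$ if $a=a'$ and $j=1$ otherwise. By (8) and Lemma 2, the corresponding entry of $C$ is $v_*f_j(r_{aa'})+O(\varepsilon_l)$, and $\mathsf U=U+O(\varepsilon_l)$. Equation (9) becomes
$$
r_{a+1,a'+1}=\Psi_j(r_{aa'})+O(\varepsilon_l),\qquad\Psi_j(r)=U^2r+(1-U^2)f_j(r). \tag{14}
$$
By (10), there is $c>0$ such that on $[-1,1]$
$$
|\Psi_1(r)|\le(1-c)|r|,\qquad|r|-|\Psi_0(r)|\ge c|r|(1-r).
$$
For negative $r$, the second bound uses the opposite signs of the linear and quadratic terms.

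Take absolute values in (14) and sum around the cycle. We find that $r_{aa'}=O(\varepsilon_l)$ for $a\ne a'$, and that each $r_{aa}$ is within $\varepsilon_l$ of $0$ or $1$. If one $r_{aa}$ is near zero, so is the next. Only two cases remain.

**Case 1: every $r_{aa}$ is near one.** We show that the Jacobian is gained only once.

Write $X=(X_1,X_2)$, and let expectations include the average over sites. By (14), $f_0(r_{aa})=1-O(\varepsilon_l)$. The event $\mathcal D$ that the rows of $X_1$ and $X_2$ differ therefore has probability at most $\varepsilon_l$. Truncating at $|z|=l$ and using (8), we also get $\mathbb E|z|^2\mathbf 1_{\mathcal D}\le\varepsilon_l$.

Take $c=(c_1,c_2)$ with $c^TC_\tau c=1$, and put $c_+=c_1+c_2$. Outside $\mathcal D$ we have $Xc=X_1c_+$. Hence $|c_+|^2\le1/v+\varepsilon_l$. The difference $Xc-X_1c_+$ is supported on $\mathcal D$ and has bounded $L^2$ norm. By Cauchy–Schwarz,
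$$
R_\tau^{-1/2}Dc=\mathbb E[z\,(X_1c_+)]+O(\varepsilon_l).
$$
The main term is a linear map of rank at most $l$. By (9), its value has norm at most $Us_*/\sqrt{v_*}+\varepsilon_l$.

Put $\mathsf B=R^{-1/2}BC_\tau^{-1/2}$. Since $\Lambda\le\varepsilon_l$,
$$
\mathsf B=(R^{1/2}R_\tau^{-1/2})\,R_\tau^{-1/2}DC_\tau^{-1/2}+O(\varepsilon_l),
$$
and the first factor is a contraction. So $l$ singular values of $\mathsf B$ are at most $\varepsilon_l$, and the others are at most $Us_*/\sqrt{v_*}+\varepsilon_l$.

We also have $C_\tau^{-1/2}PC_\tau^{-1/2}=\alpha+\mathsf B^T\mathsf B+O(\varepsilon_l)$ and $s_*^2(1-U^2)=\alpha v_*$. Thus $l$ of the $t_j$ are at most $\varepsilon_l$, and the others are at most $U+\varepsilon_l$. For large $l$, (5) gives
$$
\Phi\le\tfrac32\alpha U^l<2\Sigma_l .
$$

**Case 2: every $r_{aa}$ is near zero.** By (8) and (9), all order parameters between the two replicas are $O(\varepsilon_l)$. The matrices $C$ and $R$ are well conditioned. At a cost $o(1)$ we may therefore set $\tau=0$ in (4) and give the single-replica blocks their limiting values. Write
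$$
C=v(1+\mathsf c),\quad Q=s^2(1+\mathsf q),\quad R=s^2(1+\mathsf r),\quad D=\chi Q+s^2\mathsf f,\quad B=\chi R+s^2\mathsf g,
$$
$$
P-\chi(B+B^T)+\chi^2R=s^2(1-\chi^2)(1+\mathsf w).
$$
These six new matrices have zero diagonal blocks. Let $\Delta\le\varepsilon_l$ be their largest absolute entry. The identity $P=\Pi R\Pi^T$ reads
$$
\Pi\mathsf r\Pi^T=\chi^2\mathsf r+\chi(\mathsf g+\mathsf g^T)+(1-\chi^2)\mathsf w. \tag{15}
$$

Put $\mathsf d=\mathsf f-\mathsf g+\chi(\mathsf q-\mathsf r)$. Then
$$
E=s^2(1-\chi^2)(1+\mathsf w)-s^2\mathsf g^T(1+\mathsf r)^{-1}\mathsf g,\qquad G-R^{-1}B=(1+\mathsf r)^{-1}\mathsf d .
$$
Let $N\mathcal I_H$ and $N\mathcal I_Y$ be the relative entropies of the uniform laws on $\mathcal A$ and $\mathcal B$ with respect to $\pi_H^{\otimes2}$ and $\pi_Y^{\otimes2}$. Typicality gives
$$
N^{-1}\log(|\mathcal A||\mathcal B|)=2\mathsf h-\mathcal I_H-\mathcal I_Y+o(1).
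$$
We expand (4) to second order. The linear terms have zero trace, and we obtain
$$
\begin{aligned}
\Phi-2\Sigma_l={}&-\mathcal I_H+\tfrac14|\mathsf q|^2-\mathcal I_Y+\tfrac\alpha4|\mathsf w|^2+\tfrac{\alpha}{2(1-\chi^2)}|\mathsf g|^2\\
&-\tfrac14|\mathsf q-\mathsf r|^2-\tfrac\alpha4|\mathsf w-\mathsf c|^2-\tfrac{\alpha}{2(1-\chi^2)}|\mathsf d|^2+O(\varepsilon_l\Delta^2)+o(1).
\end{aligned} \tag{16}
$$

The entropies will cancel the positive terms. Under the reference laws, $N$ times each matrix entry above is a sum of $O(N)$ independent centered terms, indexed by sites or by stored cycles. Their subexponential norms are polynomial in $l$.

Suppose that a family of such statistics $T_j$ has covariance matrix at most $N^{-1}[\operatorname{diag}(d_j)+\varepsilon_l]$, with $d_j$ of order one. Let $\bar T_j$ be their cell averages. Apply (7) to $N\sum_j\bar T_jT_j/d_j$ and expand the logarithmic moment generating function. The remainder is $N\Delta^3$ times a polynomial in $l$, so
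$$
\mathcal I\ge\sum_j\frac{\bar T_j^2}{2d_j}-\varepsilon_l\Delta^2. \tag{17}
$$

On the pattern side, use the $l^2$ distinct entries of $\mathsf w$ and the $2l^2$ entries of $\mathsf g$. Up to $O(U^l)$, the matrix $Y-\chi V$ is the white noise $\sqrt{v'}\zeta$. The variances are therefore given by $d_j=1/\alpha$ and $d_j=(1-\chi^2)/\alpha$, respectively.

The covariances between distinct statistics are at most $\varepsilon_l/N$. This follows from whiteness, except between the two blocks of $\mathsf g$. There each term is a product of two covariances that together run once around a ring, and so is $O(U^l)$. Hence
$$
\mathcal I_Y\ge\tfrac\alpha4|\mathsf w|^2+\tfrac{\alpha}{2(1-\chi^2)}|\mathsf g|^2-\varepsilon_l\Delta^2 .
$$

On the site side, put $\mathsf e=\mathsf c-\Theta\circ\mathsf q$. The product is entrywise, and $\Theta$ equals $f_0'(0)$ for equal steps and $f_1'(0)$ for different steps. The distinct entries of $\mathsf q$ are uncorrelated, with $d_j=1$.

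By the definitions of $\chi$ and $\Theta$, each entry of $\mathsf f$ or $\mathsf e$ has covariance $O(\varepsilon_l/N)$ with the entries of $\mathsf q$. Its variance is $O(1/N)$. Apply (17) to $\mathsf q$ together with the largest entry of $\mathsf f$ or $\mathsf e$. For some $c=c(\alpha)>0$,
$$
\mathcal I_H\ge\tfrac14|\mathsf q|^2+c\max(|\mathsf f|_\infty,|\mathsf e|_\infty)^2-\varepsilon_l\Delta^2 .
$$

Let $\Delta'$ be the largest absolute entry of $\mathsf q-\mathsf r$, $\mathsf w-\mathsf c$, $\mathsf d$, $\mathsf f$ and $\mathsf e$. Equation (16) now gives
$$
\Phi-2\Sigma_l\le-c\Delta'^2+\varepsilon_l\Delta^2+o(1).
$$
We have $|\mathsf g|_\infty=O(\Delta')$. By (15), entry by entry,
$$
\Pi\mathsf r\Pi^T=[\chi^2+(1-\chi^2)\Theta]\circ\mathsf r+O(\Delta').
$$
By (10), the factors in brackets are bounded away from one, while $\Pi$ only permutes entries. Thus $|\mathsf r|_\infty=O(\Delta')$, and then $\Delta=O(\Delta')$. For large $l$ we conclude that $\Phi\le2\Sigma_l+o(1)$. This proves Lemma 3. ∎

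## V. THE STORAGE CAPACITY

We now return to binary patterns. Fix two smooth functions.

- The function $\operatorname{sq}_0(r)$ is even, nondecreasing in $|r|$ and at most $r^2$. It equals $r^2$ for $|r|\le1$ and is constant for $|r|\ge2$.
- The function $\operatorname{cap}(x)$ is nondecreasing. It equals $x$ on $[0,1]$ and is constant on $[2,\infty)$.

For $\gamma>0$ put $\operatorname{sq}(r)=\gamma^2N\operatorname{sq}_0(r/(\gamma\sqrt N))$. Let $\psi:\mathbb R\to[0,1]$ be smooth, with compactly supported derivative. For $\sigma\in\{-1,1\}^{N\times l}$, $u\in\mathbb R^{n\times l}$ and $b\in\mathbb R^{N\times l}$, define
$$
\mathcal H_W=\frac1N\sum_{\mu,a}\operatorname{sq}\big((W\sigma-u)_\mu^a\big)+\frac1N\sum_{i,a}\psi\big(\sigma_i^a(b+W^T\mathcal Su)_i^a\big). \tag{18}
$$
Here $\mu$ runs over all rows of $W$.

**Lemma 4.** *Let $\Omega$ be a fixed nonempty set of at most $e^{L'N}$ triples $(\sigma,u,b)$, each with $|u|^2\le L'N$ and $|u|_\infty\le\gamma\sqrt N$. Put $e(W)=\min_\Omega\operatorname{cap}(\mathcal H_W)$. Given $\delta>0$, let $\gamma$ be sufficiently small in terms of $\delta,L',l,\alpha,\psi$. Then there is a number $e_N$ such that, for large $N$,*
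$$
\mathbb P(|e(W)-e_N|>\delta)\le e^{-cN}
$$
*for both Gaussian and binary $W$, with $c>0$ independent of $\Omega$.*

*If also $|u|_\infty\le L'$ on $\Omega$, then for binary $W$, w.h.p. some triple satisfies $\operatorname{cap}(\mathcal H_W)\le e(W)+\delta$ and $|W\sigma-u|_\infty\le\gamma\sqrt N$.*

The proof is in Appendix B.

### A. Proof of Theorem 1

It suffices to consider small $\delta$, and to obtain errors $O_l(\delta)$.

*Gaussian patterns.* Take $\tau\le\delta$ and $\eta$ small enough. Lemma 3 and the Paley–Zygmund inequality give $Z\ge e^{(\Sigma_l-\delta)N}$ with probability at least $e^{-\delta^2N}$. Each $\sigma$ contributes at most one to $Z$, as is seen by integrating first over $H$ and then over $Y$.

For a contributing $\sigma$, take $(H,Y)$ of positive weight and put $u=\bar u+Y$. By (11), (12) and typicality,
$$
|\mathbf m-m_l1|+\frac{|W\sigma-u|}{\sqrt N}+\frac{\big|[\kappa-\sigma\circ(m_l\Xi+W^T\mathcal Su)]_+\big|}{\sqrt N}=O_l(\delta). \tag{19}
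$$
The fourth-moment bounds allow us to truncate $u$ at a level independent of $N$. We also round its entries to $\delta\mathbb Z$. Both operations preserve (19).

Condition on a typical $\Xi$. By Gaussian isoperimetry, w.h.p. $W$ is within Frobenius distance $3\delta$ of any fixed set of probability at least $\frac12e^{-\delta^2N}$. Such a change of $W$ also preserves (19). So w.h.p. at least $e^{(\Sigma_l-\delta)N}$ sequences satisfy (19) for some $u$ on the bounded grid.

*Binary patterns.* Consider all $\sigma$ satisfying the overlap bound in (19), and retain each independently with probability $e^{-(\Sigma_l-2\delta)N}$. Let $\Omega$ consist of the retained sequences, paired with all grid points $u$ and with $b=m_l\Xi$. Take $\psi=0$ on $[\kappa,\infty)$ and $\psi=1$ on $(-\infty,\kappa/2]$.

For Gaussian $W$, w.h.p. $e(W)=O_l(\delta)$. Apply both parts of Lemma 4, conditionally on $\Omega$. For binary $W$, w.h.p. there is a triple with $\mathcal H_W=O_l(\delta)$ and $|W\sigma-u|^2=O_l(\delta)N$. Since $\|W\|=O(1)$ w.h.p., its true fields (2) satisfy
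$$
\#\{(i,a):\sigma_i^ah_i^a<\kappa/4\}=O_l(\delta)N. \tag{20}
$$
Property (20) does not involve the random retention. If fewer than $e^{(\Sigma_l-3\delta)N}$ sequences satisfied both (20) and the overlap bound, w.h.p. none of them would be retained. So w.h.p. there are at least that many.

*Attraction.* For fixed unit vectors $x,y$, the quantity $Ny^TJx$ is a sum of $p/l$ independent subexponential variables. They are centered because $l\ge2$. By Bernstein's inequality, $|y^TJx|>\kappa/24$ has probability at most $e^{-c_lN}$.

A union bound over supports and $1/4$-nets now gives $\theta>0$, independent of $\delta$, with the following property. W.h.p. every submatrix of $J$ with at most $\theta N$ rows and at most $\theta N$ columns has norm at most $\kappa/12$.

Let $d(x,\sigma^a)=d\le\theta$. If $d'N\le\theta N$ sites have $|J(x-\sigma^a)|_i\ge\kappa/4$, then $d'\kappa^2/16\le4d\kappa^2/144$. There are therefore at most $dN/2$ such sites. By (20),
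$$
d(Fx,\sigma^{a+1})\le d/2+O_l(\delta).
$$
For small $\delta$ this can be iterated indefinitely, which gives (1).

Finally, suppose that two of our sequences are within $\theta$ at one step. A trajectory then converges to within $O_l(\delta)$ of both, so they are within $O_l(\delta)$ at every step. Each sequence thus has at most $\exp[O_l(\delta\log(1/\delta))N]$ such neighbors. A greedy selection gives the separated family. Decreasing $\delta$ completes the proof. ∎

### B. Proof of Theorem 2

*Gaussian patterns.* Fix any bounded number of condensed cycles with $\Xi^T\Xi/N\to1$. Call $\sigma$ a *weak cycle* if $\sigma_i^ah_i^a\ge-\delta_1$ for all but $\delta_1N$ pairs $(i,a)$. We claim that there are $\delta_1>0$ and $\bar\varepsilon_l=e^{-cl}$, independent of the number of condensed cycles, such that
$$
\mathbb P\Big(\text{some weak cycle has }\max_a|\mathbf m^a|>\bar\varepsilon_l\Big)\le e^{-c'N}. \tag{21}
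$$

Divide the range of $\mathbf m$ into boxes of side $\eta$. In each box fix a representative and put $b=\Xi\mathcal S\mathbf m$. Use (3) with $k=l$ and $X=\sigma$. Integrate over those $(\sigma,H)$ for which $\sigma\circ(b+H)\ge-3\delta_1$ outside $2\delta_1N$ entries.

If $\|W\|\le L$ and $\tau$ is small, each weak cycle contributes at least $1/2$. It is therefore enough to prove $\max_a|\mathbf m^a|\le\varepsilon_l$ in every cell with $\Phi\ge-e^{-l}$.

Since $K_0\le l$, inequality (6) gives $K\le2l$ and $\omega_j\ge e^{-O(l)}$. We have $P\succeq E$ and $C_{aa}=1$, so $\rho_a\ge e^{-O(l)}$. By (7), the average probability of $|b_i^a+H_i^a|\le3\delta_1$ tends to zero with $\delta_1$, uniformly in $b$. The same is true of the probability that $\sigma_i^a\ne\operatorname{sgn}(b_i^a+H_i^a)$, and hence of $K_0$.

For small $\delta_1$ the cell is thus regular. In particular $\rho_a^2\ge\alpha/2$, and (9) applies.

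Put $x_a=|\mathbf m^{a-1}|/\rho_a$, so that $N^{-1}\sum_i(b_i^a/\rho_a)^2=x_a^2+o(1)$. The function $M(\sqrt y)^2$ is concave, because $M(x)I(x)/x$ decreases. The function $I(\sqrt y)$ is convex. The inequalities of Bessel, Pinsker and Jensen, together with (9), give
$$
|\mathbf m^a|\le\Big[\frac1N\sum_iM(b_i^a/\rho_a)^2\Big]^{1/2}+\varepsilon_l\le M(x_a)+\varepsilon_l,
\qquad
\rho_{a+1}^2\ge\alpha+I(x_a)^2-\varepsilon_l .
$$
Since $M(x)^2\le x^2(\alpha_*+I(x)^2)$ and $I^2<1$,
$$
x_{a+1}\le\sqrt{\frac{\alpha_*+1}{\alpha+1}}\;x_a+\varepsilon_l .
$$
The factor is smaller than one. Periodicity forces $\max_ax_a\le\varepsilon_l$, which proves (21).

Next take $\psi=0$ on $[0,\infty)$ and $\psi=1$ on $(-\infty,-\delta_1/2]$. We claim that there is $\delta_2\in(0,1)$, independent of $\gamma$, such that w.h.p.
$$
\mathcal H_W\ge\delta_2\quad\text{whenever }\max_a|\mathbf m^a|>\bar\varepsilon_l,\quad|u|_\infty\le\gamma\sqrt N,\quad b=\Xi\mathcal S\mathbf m. \tag{22}
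$$

Suppose that $\mathcal H_W<\delta_2$. At most $\delta_2/\gamma^2$ entries of $W\sigma-u$ exceed $\gamma\sqrt N$ in absolute value. Delete the stored cycles that contain them. The deleted part of $u$ has squared norm at most $l^2\delta_2N$, and the remaining part of $W\sigma-u$ has squared norm at most $\delta_2N$.

For small $\delta_2$, this makes $\sigma$ a weak cycle of the reduced network. There are only polynomially many possible deletions, so (21) proves (22).

*Binary patterns.* Suppose that a $\delta$-cycle has an overlap exceeding $\bar\varepsilon_l$ in absolute value. Declare a stored cycle condensed if one of its patterns has absolute overlap above $\gamma/2$ with some $\sigma^a$, where $\gamma<\bar\varepsilon_l$.

W.h.p. the full pattern matrix has norm $O(\sqrt N)$, and all overlaps between distinct patterns are at most $N^{-1/3}$ in absolute value. So the number of condensed cycles is bounded, and $\Xi^T\Xi/N\to1$ uniformly over their choice.

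Round $W\sigma$ to a point $u$ of the grid $\delta\mathbb Z$. Then $|u|_\infty\le\gamma\sqrt N$, $|u|^2=O_l(N)$ and $\mathcal H_W=O_l(\delta)$. Choose $\delta$ so that the last quantity is below $\delta_2/4$.

For each choice of condensed cycles, let $\Omega$ consist of all triples as in (22) with such grid points $u$. Its size is at most $e^{L'N}$, with $L'$ independent of $\gamma$. Now choose $\gamma$ as required by Lemma 4 with accuracy $\delta_2/4$.

By (22), $e_N\ge3\delta_2/4$. For binary $W$, the event $e(W)<\delta_2/4$ therefore has exponentially small probability. A union bound over the polynomially many choices of condensed cycles completes the proof. ∎

## VI. CONCLUSIONS

For long finite cycles, the load $0.269$ separates the existence of retrieval attractors of period $l$ from the absence of any retrieval orbit of that period. The attractors hold the deterministic dynamics for all time at finite $N$. No Maxwell construction or Gaussian approximation of the crosstalk is assumed.

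The stationary state postulated in [8] is far from unique. One stored cycle gives rise to at least $e^{(\Sigma_l-o(1))N}$ separated attractors, with $\Sigma_l\sim\alpha U^l$.

Three questions remain open. Our periodicity allows a vanishing fraction of exceptional spins, and we have not removed them. We have not determined the capacity at any particular short cycle length. Finally, we have not determined whether a trajectory started at a stored pattern reaches one of these attractors.

## APPENDIX A: DERIVATION OF THE STATIC BACKGROUND

We prove Lemma 2. For parameters $(m,\bar U,\bar\rho,\varsigma)$ near $(m_*,U,\rho\sqrt{q_*},s_*)$, put $\Gamma=\alpha\bar U^{l-1}/(1-\bar U^l)$. For large $l$, the map $y\mapsto b(y)-\Gamma\bar x(y)$ is an increasing diffeomorphism. Define the odd smooth function $\phi$ by
$$
\phi\big(b(y)-\Gamma\bar x(y)\big)=\bar x(y).
$$
With all expectations evaluated at $m+\bar\rho z$, we solve
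$$
m=\mathbb E\phi,\qquad\bar U=\mathbb E\phi',\qquad
\bar\rho^2=\frac{\alpha(1-\bar U^{2l})\,\mathbb E\phi^2}{(1-\bar U^2)(1-\bar U^l)^2},\qquad
\varsigma^2=\frac{\alpha(1-\mathbb E\phi^2)}{1-\bar U^2}. \tag{A1}
$$
The first three are the signal-to-noise equations of [8] for a smooth output function; see also [17].

First set $\kappa$, $\Gamma$ and $\bar U^l$ to zero, so that $\phi=M(\cdot/\varsigma)$. Use the variables
$$
x=\frac m{\sqrt{\bar\rho^2+\varsigma^2}},\qquad r=\frac{\bar\rho^2}{\bar\rho^2+\varsigma^2}.
$$
The system becomes
$$
m=M(x),\qquad\bar U=xI(x)/m,\qquad A(x)=\alpha,\qquad q_x(r)=r,
$$
where $q_x$ is $q$ with $x_*$ replaced by $x$. Its Jacobian is invertible at our reference point, because $A'(x_*)\ne0$ and $q'(q_*)\ne1$.

On a ball of radius $1/l$, the system (A1) is a continuous perturbation of size $O(U^l)$. Brouwer's theorem gives a solution within $O(U^l)$ of the reference point. We take $m_l=m$.

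Following the scheme of [13], let $g_0\in\mathbb R^{N\times l}$ have independent $N(0,\bar\rho^2)$ entries, put $u_{-1}=0$, and iterate
$$
\bar x_j=\phi(m\Xi+g_j),\qquad w_j=W\bar x_j-\bar U\mathcal Su_{j-1},
$$
$$
u_j=(1-\bar U\mathcal S)^{-1}w_j,\qquad g_{j+1}=W^T\mathcal Su_j-\Gamma\bar x_j .
$$

We use the Gaussian master theorem [18, Theorem 2.10, and Appendix F for unequal dimensions]. It concerns a fixed finite sequence of multiplications by independent Gaussian matrices and their transposes, interleaved with polynomially bounded coordinatewise maps. It states that empirical averages of polynomially bounded functions converge almost surely, with limits given by the following rules.

- Each product $Ax$ is a centered Gaussian variable plus a correction.
- The Gaussian parts of $Ax$ and $Ax'$ have covariance $\lim x\cdot x'/N$, for entries of variance $1/N$. The families belonging to different matrices, or to a matrix and its transpose, are independent of one another and of the initial vectors.
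- The correction is a combination of the earlier inputs $y$ of $A^T$. The coefficient of $y$ is $\dim(x)/N$ times the expected derivative of $x$ with respect to the Gaussian part of $A^Ty$.

Split $W$ into $l$ blocks according to the position of a pattern in its cycle. Then $\mathcal S$ acts coordinatewise, and the theorem applies.

The derivative of $\bar x_j^a$ with respect to $g_j^{a'}$ has mean $\bar U\mathbf 1_{a=a'}$. For $j\ge1$, this gives the correction $\bar U\mathcal Su_{j-1}$. Also
$$
\mathcal Su_j=(1-\bar U^l)^{-1}\sum_{r=1}^l\bar U^{r-1}\mathcal S^rw_j ,
$$
and only the term $r=l$ returns to the same row. This gives the correction $\Gamma\bar x_j$.

Both corrections are subtracted in the iteration. Hence $w_j$ and $g_j$ have Gaussian limits. Their $l$ columns are independent because $\phi$ is odd. By (A1), the variance of $g_j$ remains $\bar\rho^2$.

The correlation $r_j$ between $g_j$ and $g_{j+1}$ satisfies $r_0=0$ and
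$$
r_{j+1}=\frac{\mathbb E\,\phi(m+\bar\rho z)\phi(m+\bar\rho z')}{\mathbb E\phi^2},\qquad\mathbb Ezz'=r_j .
$$
This map is increasing and convex on $[0,1]$, and it fixes $1$. Its slope there is
$$
\bar\rho^2\,\mathbb E\phi'^2/\mathbb E\phi^2=q'(q_*)+O(U^l)<1 .
$$
Thus $r_j\to1$. The normalized norms of $g_{j+1}-g_j$ and $u_j-u_{j-1}$ tend to zero when $N\to\infty$ and then $j\to\infty$.

Take $j$ large, put $\bar u=u_j$, and define $y$ by $b(y)-\Gamma\bar x(y)=m\Xi+g_j$. The two errors in (11) are exactly $\bar U\mathcal S(u_{j-1}-u_j)$ and $g_{j+1}-g_j$. The other assertions follow from the Gaussian limits. ∎

## APPENDIX B: THE COMPARISON OF GAUSSIAN AND BINARY PATTERNS

We prove Lemma 4. In this appendix, constants in $O(\cdot)$ may depend on $\delta,L',l,\alpha,\psi$, but not on $\gamma$. Put $\beta=4L'/\delta$ and
$$
f(W)=-\frac1{\beta N}\log\sum_\Omega e^{-\beta N\operatorname{cap}(\mathcal H_W)} .
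$$
Then $|f-e|\le\delta/4$. Let $\langle\cdot\rangle$ denote the corresponding Gibbs average.

We have $(\operatorname{sq}')^2=O(\operatorname{sq})$, and $\operatorname{cap}'$ vanishes beyond $2$. Hence $f$ is $O(1)$-Lipschitz in the Frobenius norm. With $e_N$ its Gaussian mean, Gaussian concentration gives
$$
\mathbb E_{\rm Gauss}\,e^{tN(f-e_N)}\le e^{O(t^2)N}. \tag{B1}
$$

Let $\mathcal H^{(1)}$ be the first term of (18). For each triple define
$$
c_\mu=1+|(\mathcal Su)_\mu|+\mathbf 1\{\mathcal H^{(1)}\le3\}\Big[\sum_a\operatorname{sq}\big((W\sigma-u)_\mu^a\big)\Big]^{1/2}.
$$
Then $\max_\mu c_\mu=O(\gamma\sqrt N)$ and $\sum_\mu c_\mu^2=O(N)$. Therefore $\sum_\mu c_\mu^3=O(\gamma N^{3/2})$.

Shifting the entry $W_{\mu i}$ by any $y$ changes $\mathcal H^{(1)}$ by at most $4l\gamma^2\le1$. At the shifted matrix, the $j$th derivative of $N\operatorname{cap}(\mathcal H)$ in that entry is thus $O((c_\mu+|y|)^j)$ for $j\le3$. The first derivative is also $O(\sqrt N)$ everywhere. For $|t|\le1$, the third derivative of $e^{tNf}$ at the shifted matrix is consequently bounded by
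$$
O(1)\,e^{O(\sqrt N|y|)}\,e^{tNf(W)}\langle c_\mu^3\rangle. \tag{B2}
$$

Let each entry independently be binary with probability $\lambda$ and Gaussian otherwise. The derivative of $\mathbb Ee^{tNf}$ in $\lambda$ is the sum, over entries, of the differences between the two replacements of that entry.

Such a difference does not depend on the current value of the entry. At the cost of a factor two, we may restrict that value to $|W_{\mu i}|\le N^{-1/2}$. The first two moments of the replacements agree. Taylor's formula and (B2) bound the difference by $O(N^{-3/2})\,\mathbb E[e^{tNf}\langle c_\mu^3\rangle]$. Summing over the entries, we find
$$
\left|\frac d{d\lambda}\log\mathbb Ee^{tNf}\right|=O(\gamma N).
$$
So (B1) holds for binary $W$ with an extra factor $e^{O(\gamma N)}$. Choose $|t|$ small and then $\gamma$ small. Markov's inequality proves the first assertion.

For the second assertion, let $\langle\cdot\rangle_0$ be the Gibbs average with the row $W_\mu$ set to zero. It is independent of that row. Since $u$ is now bounded, restoring the row changes $N\operatorname{cap}(\mathcal H)$ by an amount between $-O(\sqrt N)$ and $O(\sqrt N+|W_\mu\sigma|^2)$.

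By the inequalities of Hoeffding and Markov, with probability at least $1-e^{-c\sqrt N}$,
$$
\big\langle\mathbf 1\{|W_\mu\sigma|^2\le\sqrt N\}\big\rangle_0\ge\tfrac12,\qquad
\big\langle\mathbf 1\{|W_\mu\sigma|>\gamma\sqrt N/2\}\big\rangle_0\le e^{-c\gamma^2N}.
$$
The second event then has mass at most $e^{-c\gamma^2N+O(\sqrt N)}$ under $\langle\cdot\rangle$. W.h.p. this holds for all rows at once.

The triples with $\operatorname{cap}(\mathcal H_W)>e(W)+\delta$ have Gibbs mass at most $e^{-3L'N}$. Some triple therefore avoids all of these events, and it has the required properties. ∎
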